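# EFFECTIVE DOMAINS THAT FORCE MAXIMALITY OF THE MONOTONE OPERATOR OF A SADDLE-FUNCTION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $Y$ and $Z$ be real Banach spaces. Let $K$ be a saddle-function on $X=Y\oplus Z$, that is, an extended-real-valued function which is concave in $y\in Y$ and convex in $z\in Z$. Put

$$T(y,z)=\partial[-K(\cdot,z)](y)\times\partial[K(y,\cdot)](z)\subset Y^*\oplus Z^*. \tag{1.1}$$

If $K$ is proper, then $T$ is monotone: $\langle x_1-x_2,x_1^*-x_2^*\rangle\ge 0$ whenever $x_i^*\in T(x_i)$. It is maximal if no pair can be added to its graph without destroying this property.

Rockafellar [10] proved that $T$ is maximal when $K$ is finite and separately continuous (his Theorem 2, valid in locally convex spaces). He proved the same when $K$ is closed and proper and one of the spaces is reflexive (his Theorem 3). He also asked whether $\operatorname{dom}T=\{x\mid T(x)\ne\emptyset\}$ is dense in the effective domain of $K$.

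Gossez [5] obtained the density when one space is reflexive. Thibault and Zlateva [12] replaced reflexivity by a weak inf-compactness assumption on $K$ in one variable. A theorem of Marques Alves and Svaiter [9, Corollary 3.2] yields maximality in arbitrary Banach spaces when the cone generated by the effective domain is a closed subspace. This last assumption is an interiority condition in both variables.

The effective domain, as defined in §2, is a product $C\times D$. We ask how large one factor must be to force maximality, nothing being assumed about the other. For a nonempty bounded closed convex set $B\subset Z$, let $\widetilde B$ be its weak\* closure in $Z^{**}$, and consider the condition

$$Z^{**}=Z+\mathbb R_+\widetilde B. \tag{$*$}$$

Our results, all for closed proper saddle-functions, are as follows.

* In arbitrary Banach spaces, $T$ is maximal and $\operatorname{dom}T$ is dense in $C\times D$ as soon as $C$ or $D$ contains a *substantial* set, in the sense of §2 (Theorem 1). In particular, it suffices that $\mathbb R_+(D-Q)$ be a closed subspace for some weakly compact convex set $Q$. This contains Rockafellar's Theorem 3, the maximality assertion of his Theorem 2 for Banach spaces, and the results just quoted from [5] and [9].
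* Let $Y$ and $Z$ be separable, and let $A\subset Y$ and $B\subset Z$ be nonempty bounded closed convex sets which both fail $(*)$. Then $T$ is empty for some $K$ with $A\times B\subset C\times D$ (Theorem 3).
* Suppose that each of $Y,Z$ is separable and is either M-embedded or an $L^1$-predual. Then the inclusion $A\times B\subset C\times D$ forces maximality *if and only if* $A$ or $B$ satisfies $(*)$ (Theorem 2 and the corollary to Theorem 3). These spaces include the separable reflexive spaces, $c_0$, the compact operators on $\ell^2$, and $C[0,1]$.

We do not obtain a necessary and sufficient condition valid in every Banach space. An example at the end shows that $(*)$ is not one. The compactness assumption of [12] is of a different kind from ours, and we do not claim to cover it.

The proof of Theorem 1 uses successive perturbations in the manner of Ekeland [4] and Borwein and Preiss [1]. The new point is to keep the subgradients in $Z^*$ bounded although they need not converge in norm. The counterexamples adapt the triangular systems of James [7] and the game of naming the larger integer, which goes back to Wald [13].

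**2. Saddle-functions and their domains.** We write $\mathbb B_E$ for the closed unit ball of a space $E$, and $\operatorname{cl}^*$ for weak\* closure. For $B\subset Z$ we put $\sigma_B(z^*)=\sup_{b\in B}\langle b,z^*\rangle$ and $B^\circ=\{z^*\mid\sigma_B(z^*)\le1\}$.

As in [10], $\operatorname{cl}_1K$ and $\operatorname{cl}_2K$ denote the concave closure of $K$ in $y$ and its convex closure in $z$. One calls $K$ *closed* if $\operatorname{cl}_1\operatorname{cl}_2K=\operatorname{cl}_1K$ and $\operatorname{cl}_2\operatorname{cl}_1K=\operatorname{cl}_2K$. One calls it *proper* if the set

$$\{(y,z)\mid K(y,\cdot)>-\infty\text{ and }K(\cdot,z)<+\infty\text{ everywhere}\} \tag{2.1}$$

is nonempty. For closed proper $K$ define

$$F(y,z^*)=\sup_z\{\langle z,z^*\rangle-K(y,z)\},\qquad G(y^*,z)=\sup_y\{\langle y,y^*\rangle+K(y,z)\}. \tag{2.2}$$

By [10, §3], $F$ is proper, convex and lower semicontinuous for the product of the norm topology and the weak\* topology. Every function with these properties arises from a closed proper $K$. (The Mackey topology used in [10] has the same lower semicontinuous convex functions.)

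Since $\operatorname{cl}_1\operatorname{cl}_2K=\operatorname{cl}_1K$, we may replace $K$ by $\operatorname{cl}_2K$ in the formula for $G$. Thus $F$ and $G$ are conjugate to each other. By [10, (3.12)],

$$\begin{aligned}(y^*,z^*)\in T(y,z)&\iff (y^*,z)\in\partial F(y,z^*)\\ &\iff F(y,z^*)+G(y^*,z)\le\langle y,y^*\rangle+\langle z,z^*\rangle .\end{aligned}\tag{2.3}$$

By the *effective domain* of $K$ we mean the nonempty convex set $C\times D$, where

$$C=\{y\mid F(y,\cdot)\not\equiv+\infty\},\qquad D=\{z\mid G(\cdot,z)\not\equiv+\infty\}. \tag{2.4}$$

Thus $y\in C$ when $K(y,\cdot)$ has a continuous affine minorant, and $z\in D$ when $K(\cdot,z)$ has a continuous affine majorant. Clearly $\operatorname{dom}T\subset C\times D$.

In [10] the name is given to the set (2.1). That set contains $C\times D$, and equals it if $K$ is upper semicontinuous in $y$ and lower semicontinuous in $z$. In general the two sets have the same closure. Indeed, for $z\in D$ the majorant $\operatorname{cl}_1\operatorname{cl}_2K(\cdot,z)$ of $K(\cdot,z)$ is $-\infty$ outside $\overline C$, and a symmetric statement holds for $y\in C$. Our hypotheses always refer to (2.4).

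Translating the arguments of $K$ and adding a continuous affine function allows us to translate the graph of $T$ arbitrarily. Passing from $K$ to $-K$ interchanges the roles of $Y$ and $Z$.

We need two facts about a proper lower semicontinuous convex function $f$ on a Banach space. First, $\partial f$ is maximal monotone [11]. Second, suppose that $f(z)$ is finite and that $z^*$ is a *$\gamma$-subgradient* at $z$, meaning that $f\ge f(z)+\langle\,\cdot-z,z^*\rangle-\gamma$. Then by the Brøndsted–Rockafellar lemma [2], for every $\eta>0$ there are $\bar z,\bar z^*$ with

$$\bar z^*\in\partial f(\bar z),\qquad\|\bar z-z\|\le\eta,\qquad\|\bar z^*-z^*\|\le\gamma/\eta. \tag{2.5}$$

Now let $B\subset Z$ be nonempty, bounded, closed and convex. A *trap* for $B$ is a norm-bounded set $S\subset Z^*$ containing $0$ such that, for every convex set $P\subset B^\circ$,

$$S\cap\operatorname{cl}^*P\neq\emptyset\ \Longrightarrow\ S\cap P\ne\emptyset. \tag{2.6}$$

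A trap need not be convex. We call $B$ *substantial* if it has a trap. For example, $\mathbb B_Z$ has the trap $\mathbb B_{Z^*}$. If $Z$ is reflexive, the open unit ball of $Z^*$ is a trap for every $B$.

**LEMMA 1.** (a) *If $S$ is a trap for $B$, then so is $S\cap U$ for every convex weak\* open neighborhood $U$ of $0$.*

(b) *Translates and positive multiples of substantial sets are substantial.*

(c) *Let $g$ be a proper lower semicontinuous convex function with $g(0)=0$ which is finite on a substantial set. Then $g\le 1/2$ on some substantial subset of $\mathbb B_Z$.*

PROOF. For (a), apply (2.6) to $P\cap U$.

For (b), note that $t^{-1}S$ is a trap for $tB$. Given $x\in Z$, let $U=\{z^*\mid|\langle x,z^*\rangle|<1\}$. Then $(B+x)^\circ\cap U\subset2B^\circ$, so $2S\cap U$ is a trap for $B+x$.

For (c), let $g$ be finite on the substantial set $B$. By Baire's theorem, $g$ is bounded above on a relative neighborhood of some $b\in B$. It is therefore bounded above on $B'=b+t(B-b)$ for small $t>0$. By convexity and (b), a small positive multiple of $B'$ has the required properties. ∎

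**3. Maximality theorems.** Let $K$ be closed and proper. For $\lambda\ge1$ put

$$g(z)=\sup_{y,z^*}\{\langle z,z^*\rangle-F(y,z^*)-\lambda\|y\|^2\}. \tag{3.1}$$

This function is convex, lower semicontinuous and nowhere $-\infty$. It is finite on $D$, because

$$g(z)\le G(y^*,z)+\|y^*\|^2/(4\lambda),\qquad\forall y^*\in Y^*. \tag{3.2}$$

The main step is to pass from subgradients of $g$ to points of the graph of $T$.

**LEMMA 2.** *Suppose that $D$ contains a substantial set, and let $z_0^*\in\partial g(z_0)$. Then there are nets $(y_\alpha^*,z_\alpha^*)\in T(y_\alpha,z_\alpha)$ and $\varepsilon_\alpha\to0$ such that $z_\alpha\to z_0$ in norm, $(z_\alpha^*)$ is bounded and converges weak\* to $z_0^*$, and*

$$\|y_\alpha^*\|\le2\lambda\|y_\alpha\|+\varepsilon_\alpha,\qquad\langle y_\alpha,y_\alpha^*\rangle\le-\lambda\|y_\alpha\|^2+\varepsilon_\alpha. \tag{3.3}$$

PROOF. Replacing $K$ by $K(y,z+z_0)-\langle z,z_0^*\rangle-g(z_0)$, we may assume that $z_0=0$, $z_0^*=0$ and $g(0)=0$. By Lemma 1(c), $g\le1/2$ on a substantial set $B\subset\mathbb B_Z$. Choose a trap $S_0$ for $B$ and $M\geq 1$ with $S_0\subset(M-1)\mathbb B_{Z^*}$.

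Fix a convex weak\* open neighborhood $U$ of $0$ and a number $0<\varepsilon\le1/(12M)$. Let $S$ be the trap $S_0\cap U$, and put $\delta_n=2^{-n}\varepsilon$ and $\theta_n=\delta_n^2$ for $n\ge1$.

Starting from $z_0=0$ and $s_0=e_0=0$, we shall choose $y_n\in Y$, $z_n\in Z$ and $s_n,e_n\in Z^*$ for $n\geq1$. They determine the functions

$$\begin{aligned}H_n(y,z^*)&=F(y,z^*)+\lambda\|y\|^2+\sum_{i=1}^n\delta_i\|y-y_i\|,\\ g_n(z)&=\sup_{y,z^*}\{\langle z,z^*\rangle-H_n(y,z^*)\},\\ E_n(y,z^*)&=H_n(y,z^*)+g_n(z_n)-\langle z_n,z^*\rangle\ \ge0 .\end{aligned}$$

The $g_n$ are proper, lower semicontinuous and convex, and $g=g_0\ge g_1\ge\cdots$. Writing $z_n^*=s_n+e_{n-1}$, we require

$$s_n\in S,\qquad s_n+e_n\in\partial g_n(z_n), \tag{3.4}$$

$$\|z_n-z_{n-1}\|\le\theta_n,\qquad\|e_n-e_{n-1}\|\le\theta_n, \tag{3.5}$$

$$E_{n-1}(y_n,z_n^*)<\theta_n^2. \tag{3.6}$$

Condition (3.4) also holds for $n=0$.

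We first record some consequences. The conditions give $\|z_n\|,\|e_n\|\le\varepsilon$ and $\|z_n^*\|,\|s_n+e_n\|\le M$. Since $H_n(y_n,\cdot)=H_{n-1}(y_n,\cdot)$, condition (3.6) by itself gives

$$g_n(z)\ge g_{n-1}(z_{n-1})+\langle z-z_{n-1},z_n^*\rangle-\theta_n^2,\qquad\forall z\in Z. \tag{3.7}$$

Hence

$$g_n(z_n)\ge g_{n-1}(z_{n-1})-2M\theta_n,\qquad g_n(z_n)\ge-2M\varepsilon. \tag{3.8}$$

Suppose that the choices have been made through index $n\ge0$. Consider the convex set

$$P=\{z^*\mid\langle z_n,z^*\rangle<2M\varepsilon,\ \inf_yE_n(y,z^*)<\theta_{n+1}^2\}.$$

The convex function $\varphi=\inf_yH_n(y,\cdot)$ has the proper conjugate $g_n$ on $Z$. Its weak\* lower semicontinuous hull is therefore $g_n^*$. By (3.4), the corresponding hull of $\inf_yE_n(y,\cdot)$ vanishes at $s_n+e_n$. Also $\langle z_n,s_n+e_n\rangle\le M\varepsilon$. It follows that $s_n+e_n\in\operatorname{cl}^*P$.

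For $z^*\in P$, (3.8) gives $\varphi(z^*)\le\theta_{n+1}^2+4M\varepsilon$. Thus, for $b\in B$,

$$\langle b,z^*-e_n\rangle\le g_n(b)+\varphi(z^*)+\varepsilon\le\tfrac12+6M\varepsilon\le1.$$

So $P-e_n$ is a convex subset of $B^\circ$ whose weak\* closure contains $s_n$. By (2.6) it contains a point $s_{n+1}\in S$. Then $z_{n+1}^*\in P$, and we can choose $y_{n+1}$ satisfying (3.6).

By (3.7) at index $n+1$ and the inequality $g_{n+1}\le g_n$, the functional $z_{n+1}^*$ is a $\theta_{n+1}^2$-subgradient of $g_{n+1}$ at $z_n$. Apply (2.5) with $\eta=\theta_{n+1}$, and write the resulting pair as $(z_{n+1},s_{n+1}+e_{n+1})$. Then (3.4) and (3.5) hold, and the induction is complete.

Next evaluate $E_n\ge E_n-E_{n-1}$ at $(y_{n+1},z_{n+1}^*)$, for $n\geq1$. By (3.5), (3.6) and (3.8),

$$\begin{aligned}\theta_{n+1}^2&>\delta_n\|y_{n+1}-y_n\|+g_n(z_n)-g_{n-1}(z_{n-1})-\langle z_n-z_{n-1},z_{n+1}^*\rangle\\ &\ge\delta_n\|y_{n+1}-y_n\|-3M\theta_n .\end{aligned}$$

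Therefore $\|y_{n+1}-y_n\|\le4M\delta_n$, and $y_n$ converges to some $\bar y$. Also $z_n\to\bar z$ with $\|\bar z\|\le\varepsilon$. Let $\bar z^*$ be a weak\* cluster point of $(z_n^*)$. Then

$$\|\bar z^*\|\le M,\qquad\bar z^*\in\operatorname{cl}^*U+\varepsilon\mathbb B_{Z^*}. \tag{3.9}$$

The series $r(y)=\sum_i\delta_i\|y-y_i\|$ converges uniformly on bounded sets to a convex $\varepsilon$-Lipschitz function. By (3.6) and $E_n\ge0$, for all $(y,z^*)$ we have

$$H_n(y_{n+1},z_{n+1}^*)-\langle z_n,z_{n+1}^*\rangle\le H_n(y,z^*)-\langle z_n,z^*\rangle+\theta_{n+1}^2.$$

Pass to the limit along a subnet on which $z_{n+1}^*\to\bar z^*$ weak\*. Since $F$ is lower semicontinuous, $(\bar y,\bar z^*)$ minimizes

$$F(y,z^*)+\lambda\|y\|^2+r(y)-\langle\bar z,z^*\rangle.$$

The last three terms are continuous, so the sum rule for subdifferentials applies. It gives $(\bar y^*,\bar z)\in\partial F(\bar y,\bar z^*)$ for some $\bar y^*$ with

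$$-\bar y^*\in\partial(\lambda\|\cdot\|^2)(\bar y)+\varepsilon\mathbb B_{Y^*}.$$

Thus $(\bar y^*,\bar z^*)\in T(\bar y,\bar z)$ by (2.3). Moreover $\|\bar y^*\|\le2\lambda\|\bar y\|+\varepsilon$, and

$$\langle\bar y,\bar y^*\rangle\le-2\lambda\|\bar y\|^2+\varepsilon\|\bar y\|\le-\lambda\|\bar y\|^2+\varepsilon.$$

The bound $M$ does not depend on $U$ or $\varepsilon$. By (3.9), the points obtained form the required net, indexed by $\alpha=(U,\varepsilon)$. ∎

**THEOREM 1.** *Let $Y$ and $Z$ be arbitrary Banach spaces, and let $K$ be a closed proper saddle-function on $Y\oplus Z$ with effective domain $C\times D$. If $C$ or $D$ contains a substantial set, then $T$ is maximal monotone and $\operatorname{dom}T$ is dense in $C\times D$.*

PROOF. By symmetry, we may assume that $D$ contains a substantial set. Observe that $\langle z_\alpha,z_\alpha^*\rangle\to\langle z_0,z_0^*\rangle$ in Lemma 2, because $(z_\alpha^*)$ is bounded.

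For maximality it suffices, after a translation, to deduce $0\in T(0)$ from the assumption that $\langle x,x^*\rangle\ge0$ throughout the graph of $T$. Take $\lambda=1$. For any $z_0^*\in\partial g(z_0)$, the net of Lemma 2 satisfies

$$\|y_\alpha\|^2\le\varepsilon_\alpha+\langle z_\alpha,z_\alpha^*\rangle\longrightarrow\langle z_0,z_0^*\rangle. \tag{3.10}$$

Thus $\langle z_0,z_0^*\rangle\ge0$ throughout the graph of $\partial g$. Since $\partial g$ is maximal, $0\in\partial g(0)$.

Now apply Lemma 2 with $z_0=0$ and $z_0^*=0$. By (3.10) and (3.3), $y_\alpha\to0$ and $y_\alpha^*\to0$ in norm. Passing to the limit in (2.3) gives $F(0,0)+G(0,0)\le0$. Hence $0\in T(0)$.

For density, fix a point of $C\times D$. After a translation of the graph and the addition of a constant to $K$, we may assume that this point is $0$, that $F(0,0)=0$, and that $\gamma=G(0,0)<\infty$. By conjugacy, $F\ge-\gamma$ and $G\ge0$. Thus $\langle x,x^*\rangle\ge-\gamma$ throughout the graph of $T$.

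For every $\lambda\geq1$ we have $g\ge0$ and $g(0)\le\gamma$. Given $\eta>0$, (2.5) therefore provides $z_0^*\in\partial g(z_0)$ with $\|z_0\|\le\eta$ and $\langle z_0,z_0^*\rangle\le\gamma$. The net of Lemma 2 then satisfies

$$\lim\|z_\alpha\|\le\eta,\qquad\limsup\lambda\|y_\alpha\|^2\le2\gamma.$$

Taking $\eta$ small and $\lambda$ large shows that $0$ is in the closure of $\operatorname{dom}T$. ∎

**COROLLARY.** *Let $K$ be a closed proper saddle-function on a product of Banach spaces. Suppose that $\mathbb R_+(D-Q)$ is a closed subspace of $Z$ for some nonempty weakly compact convex set $Q$. Then $T$ is maximal monotone and $\operatorname{dom}T$ is dense in $C\times D$.*

PROOF. Call the subspace $Z_0$. By convexity $0\in D-Q$, so after a translation we may assume that $0\in D\cap Q$. Then $D$ and $Q$ lie in $Z_0$.

Suppose first that $Z_0=Z$. The convex sets

$$D_n=\{z\in n\mathbb B_Z\mid G(y^*,z)\le n\text{ for some }y^*\in n\mathbb B_{Y^*}\}$$

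increase to $D$, and they are closed by the weak\* compactness of $\mathbb B_{Y^*}$. The closed sets $n(D_n-Q)$ cover $Z$. By Baire's theorem, $D_n-Q\supset x+r\mathbb B_Z$ for some $n$, $x$ and $r>0$. With $Q'=-Q-x$, this gives

$$r\|z^*\|\le\sigma_{D_n}(z^*)+\sigma_{Q'}(z^*),\qquad\forall z^*\in Z^*. \tag{3.11}$$

Hence $S=\{z^*\in D_n^\circ\mid\sigma_{Q'}(z^*)<1\}$ is bounded. It is relatively open in $D_n^\circ$ for the Mackey topology $\tau(Z^*,Z)$. Since convex sets have the same Mackey and weak\* closures, $S$ is a trap for $D_n$, and Theorem 1 applies.

In general, put $X_0=Y\oplus Z_0$. Let $F_0$ be the conjugate on $Y\oplus Z_0^*$ of the restriction of $G$ to $Y^*\oplus Z_0$. Then $F(y,z^*)=F_0(y,z^*|_{Z_0})$, and $F_0$ comes from a closed proper saddle-function on $X_0$ with effective domain $C\times D$. By the first case, its operator $T_0$ is maximal and has dense domain in $C\times D$. By (2.3),

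$$x^*\in T(x)\iff x\in X_0\text{ and }x^*|_{X_0}\in T_0(x).$$

Suppose that $(x,x^*)$ can be added monotonically to the graph of $T$. The values of $T$ are invariant under addition of $X_0^\perp$, so $x\in X_0$. The maximality of $T_0$ now gives $x^*\in T(x)$. ∎

If $Z$ is reflexive, one can take for $Q$ a ball centered in $D$, and recover [10, Theorem 3]. Taking for $Q$ a single point shows that an interior point of $D$ suffices, whatever $C$ may be.

For a case of neither kind, let $Z$ be the $\ell^2$-sum of infinitely many copies of $C[0,1]$, and let $D$ be its positive cone, which has empty interior. The corollary applies with $Q$ the set of those sequences in $\mathbb B_Z$ whose terms are constant functions.

We turn to condition $(*)$, which is unaffected by translation of $B$.

**LEMMA 3.** *Let $B\subset Z$ be bounded, closed and convex, with $0\in B$. Suppose that each $u\in Z^{**}$ lies in the norm closure of $Z+t\widetilde B$ for some $t>0$. Then there is $c\ge1$ with*

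$$\mathbb B_{Z^{**}}\subset c(\mathbb B_Z+\widetilde B), \tag{3.12}$$

*so that $(*)$ holds. Moreover, if $P\subset B^\circ$ is convex, $s\in\operatorname{cl}^*P$ and $R>c(1+\|s\|)$, then $s\in\operatorname{cl}^*(P\cap R\mathbb B_{Z^*})$.*

PROOF. The norm closure of $Z+\widetilde B$ is closed, convex and absorbing, so it contains a ball $r\mathbb B_{Z^{**}}$. Let $\beta=\sup_{b\in B}\|b\|$. Each $u$ in this ball can be written as $z+b+u'/2$, with $z\in Z$, $b\in\widetilde B$ and $\|u'\|\le r$. Here $\|z\|\le2r+\beta$. Iterating, we get $u\in(4r+2\beta)\mathbb B_Z+2\widetilde B$. This proves (3.12).

If the last assertion fails, there is a convex weak\* open neighborhood $V$ of $s$ such that $P\cap V$ misses $R\mathbb B_{Z^*}$. By separation, some $u\in\mathbb B_{Z^{**}}$ is at least $R$ on $P\cap V$. Write $u=c(z+b)$ as in (3.12). Since $b\le1$ on $B^\circ$, we have $\langle z,\cdot\rangle\ge R/c-1$ on $P\cap V$, and hence at $s$. This contradicts the choice of $R$. ∎

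A space $Z$ is *M-embedded* if

$$\|s+\xi\|=\|s\|+\|\xi\|,\qquad\forall s\in Z^*,\ \forall\xi\in Z^\perp\subset Z^{***}. \tag{3.13}$$

Examples are reflexive spaces, $c_0$, the compact operators on a Hilbert space, and their closed subspaces and quotients [6, Chapter III]. It is an *$L^1$-predual* if $Z^*$ is isometric to a space $L^1(\mu)$. This holds for the space of continuous functions on any compact Hausdorff space.

We use two classical facts about $L^1$. A bounded sequence has a subsequence whose Cesàro means converge almost everywhere to an integrable function (Komlós [8]). For a finite measure, a weakly convergent sequence is uniformly integrable (Dunford and Pettis; see [3]).

**THEOREM 2.** *Let $Z$ be separable, and either M-embedded or an $L^1$-predual. Then every nonempty bounded closed convex set $B\subset Z$ satisfying $(*)$ is substantial.*

PROOF. We may assume that $0\in B$. Suppose that $B$ is not substantial. Let $(x_j)$ be dense in $Z$, let $c$ be as in Lemma 3, and put

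$$U_k=\{s\in Z^*\mid|\langle x_j,s\rangle|<1\text{ for }j\le k\},\qquad R_k=c(1+k).$$

Call $\psi:Z^*\to\mathbb R$ *ascending* if $\psi(0)=0$ and $\sup_P\psi\ge\psi(s)$ whenever $P$ is bounded and convex and $s\in\operatorname{cl}^*P$. We claim that for every $k\geq1$ and every ascending $\psi$ there is an $s_k$ with

$$s_k\in B^\circ\cap U_k,\qquad k\le\|s_k\|\le R_k,\qquad\psi(s_k)>-1. \tag{3.14}$$

Suppose not, and put $S=\{s\in U_k\mid\|s\|<k,\ \psi(s)>-1\}$. Let $P\subset B^\circ$ be convex, with $s\in S\cap\operatorname{cl}^*P$. By Lemma 3, $s$ lies in the weak\* closure of $P\cap U_k\cap R_k\mathbb B_{Z^*}$. This set therefore contains a point where $\psi>-1$. Since (3.14) has no solution, that point belongs to $S$. Thus $S$ is a trap, a contradiction. The claim follows.

We shall choose $s_1,s_2,\dots$ successively by (3.14), using functions $\psi_k$ which depend on the earlier choices. However this is done, the unit vectors $t_k=s_k/\|s_k\|$ converge weak\* to $0$ and satisfy $\sigma_B(t_k)\le1/k$. By $(*)$, $\limsup\langle u,t_k\rangle\le0$ for every $u\in Z^{**}$. Hence

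$$t_k\to0\quad\text{weakly}. \tag{3.15}$$

In each case we choose the $\psi_k$ so as to contradict this.

*The M-embedded case.* Let $L_k$ be the span of $s_1,\dots,s_{k-1}$, let $\kappa_k=1-4^{-k}$, and put

$$\psi_k(s)=\inf_{e\in L_k}\{\|e+s\|-\kappa_k\|e\|\}-\|s\|.$$

To see that $\psi_k$ is ascending, let $P$ be bounded and convex, let $s\in\operatorname{cl}^*P$, and let $\eta>0$. By compactness, the weak\* closure of $P$ in $Z^{***}$ contains a point $s+\xi$ with $\xi\in Z^\perp$. Since $\kappa_k<1$, the infimum defining $\psi_k(a)$ can be restricted, for all $a\in P$, to one compact set $L\subset L_k$.

By (3.13), the weak\* lower semicontinuity of the norm and the compactness of $L$, there is a convex weak\* neighborhood $V$ of $s+\xi$ in $Z^{***}$ such that

$$\|e+a\|\ge\|e+s\|+\|\xi\|-\eta,\qquad\forall e\in L,\ \forall a\in V.$$

The convex set $P\cap V$ has $s+\xi$ in its weak\* closure in $Z^{***}$. By separation, its distance from $0$ is at most $\|s+\xi\|$. It therefore contains an $a$ with $\|a\|\le\|s\|+\|\xi\|+\eta$. Then $\psi_k(a)\ge\psi_k(s)-2\eta$, so $\psi_k$ is ascending.

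For $k\ge2$, (3.14) gives $\|e+s_k\|\ge\kappa_k\|e\|+\|s_k\|/2$ for all $e\in L_k$. By homogeneity,

$$\|e+\tau t_k\|\ge\kappa_k\|e\|+\tau/2,\qquad\forall e\in L_k,\ \forall\tau\ge0.$$

Since $\prod\kappa_k\ge1/2$, every convex combination of $t_2,t_3,\dots$ has norm at least $1/4$. By Mazur's theorem, this contradicts (3.15).

*The case $Z^*=L^1(\mu)$.* Put $f_k=k\sum_{i<k}|t_i|$ and

$$\psi_k(s)=\int\big(|s|-2\min(|s|,R_kf_k)\big)\,d\mu.$$

This function is $1$-Lipschitz. Let $P$ be bounded and convex, and let $s\in\operatorname{cl}^*P$. Since $Z$ is separable, $s$ is the weak\* limit of a sequence $a_n\in P$. By Komlós' theorem we may assume that $a_n$ also converges almost everywhere to some $s'\in L^1(\mu)$.

Dominated convergence applies to $|a_n|-|a_n-s'|$ and to $\min(|a_n|,R_kf_k)$. It gives $\psi_k(a_n)-\|a_n-s'\|\to\psi_k(s')$. The norm is weak\* lower semicontinuous, so

$$\liminf_n\psi_k(a_n)\ge\psi_k(s')+\|s-s'\|\ge\psi_k(s).$$

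Thus $\psi_k$ is ascending.

Dividing the inequality $\psi_k(s_k)>-1$ by $\|s_k\|\in[k,R_k]$, we obtain

$$\int\min(|t_k|,f_k)\,d\mu\le\tfrac12(1+1/k). \tag{3.16}$$

On the other hand, let $f=\sum_i2^{-i}|t_i|$. By (3.15), the functions $t_k/f$ are uniformly integrable for the probability measure $f\,d\mu$. So there is an $m$ with $\int\min(|t_k|,mf)\,d\mu\ge3/4$ for all $k$. Since $f_k$ increases to $+\infty$ wherever $f>0$, we have $\int(mf-f_k)_+\,d\mu\to0$. The left side of (3.16) therefore has lower limit at least $3/4$, a contradiction. ∎

Theorem 2 produces substantial sets for which no estimate of the form (3.11) holds. Let $\pi:C[0,1]\to\ell^2$ assign to a function its Rademacher coefficients. This map is onto, by Khintchine's inequality. The unit ball $B$ of $\ker\pi$ satisfies $(*)$, because the quotient is reflexive. But $\pi$ maps weakly compact sets to compact sets, by dominated convergence. Hence $B-Q$ has empty interior for every weakly compact $Q$.

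**4. Counterexamples.** Fix a partition of the positive integers into infinite sets $I_1,I_2,\dots$, and define $k(n)$ by $n\in I_{k(n)}$.

**LEMMA 4.** *Let $Z$ be separable, and let $B\subset Z$ be a bounded closed convex set which contains $0$ and fails $(*)$. Then there are $a_n\in Z^*$, a bounded sequence $u_m\in Z$ and a dense subset $B_0$ of $B$ such that:*

(a) *$\sigma_B(a_n)\le2^{-k(n)}$, and $a_n\to0$ weak\* along each $I_k$;*

(b) *$\langle u_m,a_n\rangle$ equals $1$ for $n\le m$ and $0$ for $n>m$;*

(c) *for each $b\in B_0$, $\langle b,a_n\rangle=0$ for all large $n$.*

PROOF. By Lemma 3, some $u\in Z^{**}$ has distance $d_k>0$ from $Z+2^k\widetilde B$ for every $k$. Choose a dense sequence $(x_j)$ in $Z$ whose terms include a dense subset $B_0$ of $B$.

At step $n$, let $k=k(n)$, and let $L$ be the span of $x_1,\dots,x_n,u_1,\dots,u_{n-1}$. The set

$$L+2^k\widetilde B+\tfrac12d_k\mathbb B_{Z^{**}}$$

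is weak\* closed and convex, contains $0$, and omits $u$. So some $a_n\in Z^*$ is at most $1$ on this set and satisfies $\langle u,a_n\rangle=1$. It follows that $a_n$ vanishes on $L$, that $\sigma_B(a_n)\le2^{-k}$, and that $\|a_n\|\le2/d_k$.

By Helly's lemma, there is $u_n\in Z$ with $\|u_n\|\le\|u\|+1$ which agrees with $u$ on $a_1,\dots,a_n$. These choices give (a), (b) and (c). ∎

**LEMMA 5.** *Let $Y$ be separable, and let $A\subset Y$ be a bounded closed convex set which contains $0$ and fails $(*)$. Let $B\subset Z$ be nonempty. Suppose that there are a nonempty weak\* closed convex set $P\subset B^\circ$ and elements $f_n\in Z$, $a_n\in Z^*$ such that:*

(i) *$0\le\langle f_n,z^*\rangle\le1$ for all $n$ and all $z^*\in P$;*

(ii) *$\langle f_n,a_i\rangle$ equals $1$ if $k(i)=k(n)$ and $i\le n$, and equals $0$ otherwise;*

(iii) *$a_i\to0$ weak\* along each $I_k$;*

(iv) *for each $z^*\in P$ there is $k_0$ such that $z^*+\frac12a_i\in P$ whenever $k(i)\ge k_0$.*

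*Then there is a closed proper saddle-function with $A\times B\subset C\times D$ whose operator $T$ is empty.*

PROOF. Apply Lemma 4 to $A$, and call the resulting sequences $c_n\in Y^*$ and $v_m\in Y$. Define

$$F(y,z^*)=\sum_{k=1}^\infty\ \sup_{n\in I_k}\big[\langle y,c_n\rangle-2^{-k}\langle f_n,z^*\rangle\big]\qquad\text{if }z^*\in P, \tag{4.1}$$

and $F(y,z^*)=+\infty$ otherwise. The $k$th term is at least $-2^{-k}$, because $c_n\to0$ weak\* along $I_k$. For $y\in A$ it is at most $2^{-k}$.

Thus $F$ is convex, lower semicontinuous for the product of the norm and weak\* topologies, at least $-1$ everywhere, and finite on $A\times P$. It comes from a closed proper saddle-function, for which $A\subset C$. Since $P\subset B^\circ$, we have $G(0,b)\le2$ for $b\in B$. Hence $B\subset D$.

Suppose that $(y^*,z)\in\partial F(y,z^*)$. Then $F(y,z^*)$ is finite and $z^*\in P$. Take $k_0$ from (iv), and let $J$ be any nonempty finite set of integers $k\ge k_0$. Choose $\tau>0$ with $\tau\sum_{k\in J}2^k\le1/2$. Choose also $i_k\in I_k$ for $k\in J$, and $m\ge\max_{k\in J}i_k$. Put

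$$y'=y-\tau v_m,\qquad w^*=z^*+\tau\sum_{k\in J}2^ka_{i_k}.$$

By (iv) and convexity, $w^*\in P$.

When $(y,z^*)$ is replaced by $(y',w^*)$, no bracket in (4.1) increases. For $k\in J$, every bracket with $n\in I_k$ decreases by at least $\tau$. Indeed, its first part does so if $n\le m$, and its second part does so if $n\ge i_k$. Therefore

$$F(y',w^*)\le F(y,z^*)-\tau|J|.$$

The subgradient inequality now gives

$$|J|\le\langle v_m,y^*\rangle-\sum_{k\in J}2^k\langle z,a_{i_k}\rangle.$$

Letting each $i_k\to\infty$ and using (iii), we get $|J|\le\|y^*\|\sup_m\|v_m\|$. This is impossible, since $J$ can be arbitrarily large. By (2.3), $T$ is empty. ∎

**THEOREM 3.** *Let $Y$ and $Z$ be separable Banach spaces. Let $A\subset Y$ and $B\subset Z$ be nonempty bounded closed convex sets, neither of which satisfies $(*)$ in its own space. Then there is a closed proper saddle-function with $A\times B\subset C\times D$ whose operator $T$ is empty.*

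PROOF. We may assume that $0\in A$ and $0\in B$. Take $a_n$, $u_n$ and $B_0$ from Lemma 4. With $u_0=0$, put

$$w_n=u_n-u_{n-1},\qquad f_n=\sum_{i\in I_{k(n)},\ i\le n}w_i.$$

The sequences $(w_n)$ and $(a_n)$ are biorthogonal, so (ii) of Lemma 5 holds. Condition (iii) is part of Lemma 4(a).

Let $P$ consist of the $z^*\in Z^*$ such that $\langle w_n,z^*\rangle\ge0$ and $\langle f_n,z^*\rangle\le1$ for all $n$, and

$$\langle b,z^*\rangle=\sum_n\langle w_n,z^*\rangle\langle b,a_n\rangle,\qquad\forall b\in B_0. \tag{4.2}$$

Each sum in (4.2) is finite, so $P$ is weak\* closed. It is convex, contains $0$, and satisfies (i). On $P$ the right side of (4.2) is at most $\sum_k2^{-k}=1$. Hence $P\subset B^\circ$.

For $z^*\in P$, the nonnegative series $\sum_n\langle w_n,z^*\rangle$ has the bounded partial sums $\langle u_m,z^*\rangle$. Consequently $\sum_{n\in I_k}\langle w_n,z^*\rangle\le1/2$ for all large $k$. Since every $a_i$ satisfies (4.2), this gives (iv), and Lemma 5 applies. ∎

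**COROLLARY.** *Suppose that each of $Y,Z$ is separable and is either M-embedded or an $L^1$-predual. Let $A\subset Y$ and $B\subset Z$ be nonempty bounded closed convex sets, and let $\mathcal K$ be the class of closed proper saddle-functions with $A\times B\subset C\times D$. The following are equivalent:*

(a) *$T$ is maximal monotone for every $K\in\mathcal K$;*

(b) *$\operatorname{dom}T$ is dense in $C\times D$ for every $K\in\mathcal K$;*

(c) *$T$ is nonempty for every $K\in\mathcal K$;*

(d) *$Y^{**}=Y+\mathbb R_+\widetilde A$ or $Z^{**}=Z+\mathbb R_+\widetilde B$;*

(e) *$A$ or $B$ is substantial.*

PROOF. Each of (a) and (b) implies (c). Theorem 3 shows that (c) implies (d), and Theorem 2 that (d) implies (e). By Theorem 1, (e) implies both (a) and (b). ∎

We finish by showing that $(*)$ does not force maximality in every separable space. Let $Z$ be the $\ell^2$-sum of the spaces $c_0(I_k)$. Then $Z^*$ and $Z^{**}$ are the $\ell^2$-sums of the spaces $\ell^1(I_k)$ and $\ell^\infty(I_k)$. Put

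$$N_m=\{n\mid n>m,\ k(n)\le m\}.$$

Let $B$ be the closed convex hull of those vectors in $\mathbb B_Z$ which are supported in one of the sets $N_m$. Then

$$\sigma_B(z^*)=\sup_m\|z^*1_{N_m}\|.$$

Given $u\in Z^{**}$, its restriction to $I_1\cup\dots\cup I_m$ is the sum of a finitely supported vector and an element of $\|u\|\widetilde B$. These restrictions converge to $u$ in norm. By Lemma 3, $B$ satisfies $(*)$.

Let $a_n$ be the coordinate functionals, and let $f_n$ be the characteristic function of $\{i\in I_{k(n)}\mid i\le n\}$. Put

$$P=\Big\{z^*\in B^\circ\ \Big|\ z^*\ge0,\ \sum_{n\in I_k}z^*(n)\le1\text{ for all }k\Big\}.$$

This set is nonempty, weak\* closed and convex, and (i), (ii) and (iii) of Lemma 5 hold.

Fix $z^*\in P$. Finitely supported vectors are dense in $Z^*$, so there is $k_0$ such that $\|z^*1_{N_m}\|\le1/2$ for $m\ge k_0$ and $\sum_{n\in I_k}z^*(n)\le1/2$ for $k\ge k_0$. An index $i$ with $k(i)\ge k_0$ belongs to no $N_m$ with $m<k_0$. Hence $z^*+\frac12a_i\in P$ for such $i$, which is (iv).

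Lemma 5, with $Y=c_0$ and $A=\{0\}$, now gives a closed proper saddle-function whose operator is empty, although $D$ contains the set $B$ satisfying $(*)$.
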